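\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathsf{val}}

\title{A Sharp Discount Threshold for Finite-Memory Leader Equilibria\\
in Almost All Two-Player Discounted Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pure leader equilibria in discounted sum games can need infinite memory, even with two players.
We ask when this happens for more than a null set of rewards.
To each game graph we assign a critical discount factor $\lambda^*\ge\frac12$, which is read off from its shortest cycles.
For every $\lambda<\lambda^*$, on an open set of rewards of full Lebesgue measure, the leader equilibrium of a two-player game has a unique outcome and is realised with finite memory.
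For rational data in this set, a terminating algorithm computes it exactly.
The same holds for any number of followers if none of them has a choice on a cycle.
The bound is sharp: if $\lambda^*$ is attained at a vertex of the leader and we let a follower opt out at the start, then for every $\lambda\ge\lambda^*$ a set of rewards of positive measure needs infinite memory.
In particular, finite memory suffices for almost all two-player games on all graphs if, and only if, $\lambda<\frac12$.
\end{abstract}

\section{Introduction}

A discounted sum game \cite{Shapley,ZP} is played on a finite directed graph whose vertices are shared out among the players.
The owner of the current vertex picks the next edge, each edge pays a reward to each player, and the rewards of step $i$ are weighted by $\lambda^i$.
In a Nash equilibrium, nobody gains from deviating alone.
In a \emph{leader equilibrium}, one player commits to her strategy and proposes strategies to the others, her followers.
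Only the followers must have no reason to deviate, and subject to this the leader maximises her payoff.

A leader who is to be implemented as a controller needs a strategy with finite memory.
Gupta, Schewe and Wojtczak \cite{GSW} showed that there may be no optimal one, already for two players and $\lambda=\frac23$.
With three players, they showed that finite memory may not even approach the optimum.
They therefore fixed a memory bound in advance.
This leaves open whether their examples show how discounted sum games usually behave, or whether they are degenerate.

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,>=stealth]
\node[circle,draw] (o) at (-2.2,0) {};
\node[circle,draw] (s) at (0,0) {$v_0$};
\node[rectangle,draw,minimum size=7mm] (v) at (2.6,0) {$v$};
\path (0,0.95) edge (s)
 (s) edge node[above]{out} node[below]{$0,0$} (o)
 (s) edge node[above]{in} node[below]{$0,1$} (v)
 (o) edge[loop left] node{$0,0$} (o)
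 (v) edge[loop above] node{$1,-1$} (v)
     edge[loop right] node{$0,0$} (v)
     edge[loop below] node{$-1,1$} (v);
\end{tikzpicture}
\caption{\label{fig}The follower owns $v_0$ and the leader owns $v$. The follower's reward is listed first.}
\end{figure}

Consider Figure~\ref{fig} with $\lambda=\frac25$.
The payoffs that the leader can offer from $v$ fill an interval.
It is optimal for her to make the follower exactly indifferent between `in' and `out', and for almost every small reward on `out' this takes an aperiodic play.
Now perturb all rewards.
She can still make him exactly indifferent.
We shall see that she almost never wants to: her unique optimal play overpays him and is eventually periodic.
For $\lambda\ge\frac12$, on the other hand, the need for infinite memory can survive almost all small perturbations.

\subsection{Related Work}

Gupta et al.\ \cite{GSW} characterised the outcomes of Nash and leader strategy profiles, and proved that the threshold problem is NP-complete for a fixed memory bound.
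Their infinite-memory examples build on Chatterjee, Forejt and Wojtczak \cite{CFW}.
Filiot, Gentilini and Raskin \cite{FGR} showed that, without a memory bound, the two-player threshold problem is at least as hard as the target discounted-sum problem \cite{BHO}, and they solved its gap version.
Brice, Raskin and van den Bogaard \cite{BRB} proved the same kind of hardness for multi-player equilibria, together with semi-decidability.
These results concern worst cases or approximations.
Loff and Skomra \cite{LS} studied randomly perturbed zero-sum discounted games, where no memory is needed.

In economics, Ray \cite{Ray} described the long-run form of efficient self-enforcing agreements.
Berg and Kitti \cite{BK} represented the equilibrium paths of a repeated game by a finite graph when there are finitely many elementary subpaths.
Our algorithm uses finite windows in the same spirit.

Two other lines of work suggest our approach.
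Beier and V\"ocking \cite{BV} showed that the optimum of a random binary program is typically isolated and satisfies its constraints with room to spare.
We prove a statement of this kind with a continuum of solutions and infinitely many constraints.
In ergodic optimisation, typical long-run averages are maximised by periodic orbits in several settings \cite{Bousch,Contreras,GSZ}.
Like Contreras \cite{Contreras}, we reach periodicity through a bound on entropy.
Here, however, only finitely many rewards can be perturbed, and the set of admissible plays moves with them.

\subsection{Results}

Let $g(e)$ be the length of a shortest cycle through the edge $e$.
The discount factor lies below the \emph{critical discount factor} $\lambda^*$ of the graph if
\begin{equation}\label{eq:crit}
\lambda^{g(a)}+\lambda^{g(a')}<1\quad\text{for all distinct edges $a,a'$ that leave the same vertex.}
\end{equation}
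This always holds for $\lambda<\frac12$, however many actions there are.
It holds for $\lambda<2^{-1/n}$ if all cycles have length at least $n$.

Our main result is Theorem~\ref{thm:main}.
For two players, pure strategies and $\lambda<\lambda^*$, there is an open set of rewards of full measure on which the outcome of the leader equilibrium is unique, eventually periodic and locally constant.
For rational data in this set, we compute it exactly without being given a memory bound.
The graph and $\lambda$ then also determine a memory bound that suffices for all but a prescribed fraction of the rewards (Corollary~\ref{cor:fraction}).
Condition \eqref{eq:crit} cannot be relaxed.
If it fails at a vertex of the leader, then adding an opt-out move makes infinite memory necessary on a set of positive measure (Theorem~\ref{thm:sharp}).

The main result extends to any number of followers if they have no choices on cycles (Theorem~\ref{thm:many}).
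Two simpler results hold for any number of players, for almost all rewards, and for optimal Nash equilibria as well.
Finite memory suffices if $\lambda<\frac12$ and all choices are binary, and for every $\lambda$ it approximates the optimum at a polynomial rate (Theorem~\ref{thm:all}).
We do not settle exact optimality in general when several followers have recurring choices.

\section{Preliminaries}

An \emph{arena} is a finite directed graph $(V,E)$ without sinks, in which each vertex is owned by a player from a finite set $P$.
Edges stand for pairs of a vertex and an action, so loops and parallel edges are allowed.
One player $l$ is the leader and the others are followers.
A \emph{game} consists of an arena, a discount factor $\lambda\in(0,1)$, and rewards $t=(t_p)_{p\in P}$ with $t_p\in\R^E$.
We write $\beta=1/\lambda$ and $c=t_l$.
The arena and $\lambda$ are fixed, and `almost all' refers to Lebesgue measure on the rewards.

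A \emph{play} $\pi=\pi_0\pi_1\cdots$ is an infinite path, written as a sequence of edges.
We write $\pi[i,j)=\pi_i\cdots\pi_{j-1}$ for its \emph{factors} and $S^i\pi=\pi_i\pi_{i+1}\cdots$ for its suffixes.
Plays form a compact space in the product topology.
A \emph{lasso} of length $|\gamma|+|\gamma'|$ is a play $\gamma\gamma'^{\,\omega}$.
The \emph{occupation vector} $x(\pi)\in\R^E$ of a finite or infinite path has the entries $x_e(\pi)=\sum_{i:\pi_i=e}\lambda^i$.
For $y\in\R^E$ we write $y(\pi)=y\cdot x(\pi)$, so the payoff of player $p$ is $t_p(\pi)$.
We use the maximum norm on $\R^E$.

All strategies are pure.
They see the start vertex, so we treat one start vertex at a time.
Results for a random start, as in \cite{GSW}, follow by combining the profiles.

\begin{definition}[leader equilibrium]
A strategy profile is a \emph{leader strategy profile} if no follower can raise his payoff by changing only his own strategy.
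It is a \emph{Nash equilibrium} if this also holds for the leader.
A \emph{leader equilibrium} maximises the leader's payoff among all leader strategy profiles.
\end{definition}

The followers are the \emph{constrained} players.
Only where we explicitly mention Nash equilibria do we count the leader as constrained too.
Let $r_p(v)$ be the value at $v$ of the zero-sum game of $p$ against all other players.
These games have optimal positional strategies and, for rational data, computable values \cite{Shapley,ZP}.
The vector $r_p$ is the unique solution of the Bellman equations: $r_p(v)$ is the maximum, if $p$ owns $v$, and otherwise the minimum, of $t_p(e)+\lambda r_p(v')$ over the edges $e\colon v\to v'$.

\begin{definition}[stable play]
A play $\pi$ through the vertices $v_0,v_1,\dots$ is \emph{stable} if $t_p(S^i\pi)\ge r_p(v_i)$ for all $i$ and all constrained $p$.
It is \emph{optimal} if it maximises $c$ among the stable plays from $v_0$.
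\end{definition}

\begin{theorem}[\cite{GSW}, Section 4]
The outcomes of leader strategy profiles (resp.\ Nash equilibria) are exactly the stable plays, and there is one from every vertex.
A stable play is realised by its \emph{reward and punish profile}, which follows the play and switches to the positional strategies of $p$'s zero-sum game if $p$ is the first to deviate.
\end{theorem}

Optimal plays exist by compactness.
A stable lasso of length $b$ is realised with $b$ memory states before any deviation, which is how memory is counted in \cite{GSW}.
Conversely, the outcome of a finite-memory profile is a lasso.
So finite memory suffices if, and only if, some optimal play is a lasso.

\begin{definition}[critical discount factor]
Put $\lambda^{g(e)}=0$ if $e$ lies on no cycle.
The \emph{critical discount factor} $\lambda^*\in[\frac12,1]$ of an arena is the supremum of the $\lambda\in(0,1)$ that satisfy \eqref{eq:crit}.
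\end{definition}

We use four classical facts.
\begin{itemize}
\item[(F1)] A function $\R^n\to\R$ that is non-decreasing in every variable, or non-increasing in every variable, is differentiable almost everywhere \cite{CC}.
For $n=1$ this is Lebesgue's theorem, which implies that a convex function on $\R$ has a second-order expansion almost everywhere.
\item[(F2)] For a convex function on $\R^n$, the points at which the subdifferential has dimension at least $j$ form a set of Hausdorff dimension at most $n-j$ \cite{AK,AAC}.
\item[(F3)] (Variational principle \cite{Walters}.)
Let $1<\alpha<\beta$, and let a word $\pi\in E^\omega$ have at least $\beta^n$ distinct factors of each length $n$.
Then there is an ergodic stationary process $(z_i)_{i\in\mathbb Z}$ of entropy $h>\log\alpha$ whose factors are almost surely factors of $\pi$.
\item[(F4)] (Shannon--McMillan--Breiman \cite{Petersen}.)
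For such a process and $\eta>0$, call a word of length $n$ \emph{$\eta$-normal} if its probability lies between $\exp(-n(h+\eta))$ and $\exp(-n(h-\eta))$.
Almost surely, $z[0,n)$ and $z[-n,0)$ are $\eta$-normal for all large $n$.
\end{itemize}

\section{Infinite memory from the critical discount factor on}

In this section, we show that the need for infinite memory can be robust as soon as \eqref{eq:crit} fails.
We use the known fact that two cycles can then produce a whole interval of payoffs (cf.\ \cite{Sorin,CFW}).

\begin{theorem}\label{thm:sharp}
Let $a\neq a'$ leave a vertex $v$ of the leader, and let $\lambda^{g(a)}+\lambda^{g(a')}\ge1$.
Add a start vertex, owned by a follower $p$, with an edge `in' to $v$ and an edge `out' to a new vertex that has only a loop.
This does not change $\lambda^*$.
There is a non-empty open set of rewards, for almost all of which no leader equilibrium has finite memory.
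\end{theorem}

\begin{proof}
The edges `in' and `out' lie on no cycle, so $\lambda^*$ is unchanged.
Both $g(a)$ and $g(a')$ are finite.
Complete $a$ and $a'$ to cycles $A$ and $A'$ of these lengths along one fixed tree of shortest paths to $v$.
In their union $H$, every vertex other than $v$ has exactly one outgoing edge.

Give $p$ the rewards $1-\lambda^{g(a)}$ on $a$ and $-(1-\lambda^{g(a')})$ on $a'$, and give the leader the opposite rewards.
Give the leader $1$ on `in'.
Give everybody $-K$ on the old edges outside $H$, for a large $K$.
All other rewards are $0$.
Now let $t$ be close to these rewards, and let $q\approx0$ be $p$'s payoff from the play that starts with `out'.

We have $t_p(A^\omega)\approx1$ and $t_p(A'^{\,\omega})\approx-1$.
Prefixing $A$ or $A'$ contracts the interval between these numbers towards one of its ends, with ratio $\lambda^{g(a)}$ or $\lambda^{g(a')}$.
The two images cover the interval.
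So each of its points is $p$'s payoff from a play in $H$ from $v$, and some play $\pi$ that takes `in' and stays in $H$ has $t_p(\pi)=q$.
This play is stable, because a follower who leaves $H$ loses when $K$ is large.

Choose $\mu\approx1$ such that $c+\mu t_p$ takes the same value on $A^\omega$ and $A'^{\,\omega}$.
It then takes this value on all plays in $H$ from $v$, and smaller values on plays from $v$ that leave $H$.
In particular $c(\pi)\approx1$, so the leader prefers $\pi$ to `out'.
Every stable play $\rho$ that takes `in' has $t_p(\rho)\ge q$ and $c(\rho)\le c(\pi)-\mu(t_p(\rho)-q)$.
Hence every optimal play $\rho$ takes `in' and has $t_p(\rho)=q$.
For each of the countably many lassos, this is a non-trivial linear equation in $t_p$.
\end{proof}

\section{Margins and regular games}

In this section, we identify a property of games that gives finite memory and an exact algorithm.
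For a constrained player $p$ and an edge $e\colon v\to v'$, put
\[
w_p(e)=t_p(e)+\lambda r_p(v')-r_p(v).
\]
A play $\pi$ from $v$ then has $w_p(\pi)=t_p(\pi)-r_p(v)$, the \emph{surplus} of $p$.
We call $e$ a \emph{concession} of $p$ if $w_p(e)<0$.
By the Bellman equations, a concession of $p$ leaves a vertex of $p$ that has at least two outgoing edges.
Let $M=\max_{p,e}|w_p(e)|/(1-\lambda)$, which bounds the absolute value of every surplus.

A play $\pi$ has \emph{margin} $\delta$ if $w_p(S^i\pi)\ge\delta$ whenever $\pi_i$ is a concession of $p$.
All other edges have $w_p\ge0$, so a play is stable if, and only if, it has margin $0$.

\begin{lemma}\label{lem:lasso}
If an optimal play has a positive margin, then some optimal play from the same vertex is a lasso.
\end{lemma}

\begin{proof}
Let $\pi$ have margin $\delta>0$, and let $2M\lambda^N\le\delta$.
Plays that share their first $N$ edges have surpluses within $\delta$ of each other.
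So every play whose factors of length $N$ are factors of $\pi$ is stable.
These plays include $\pi$ and are the paths of a finite graph, in which some lasso maximises $c$.
\end{proof}

Each $r_p(v)$ is a continuous, piecewise linear function of $t_p$.
The rewards for which all constrained players have prescribed sets of concessions therefore form a finite union of (not necessarily closed) polyhedra.
We call its interior a \emph{cell}.
Almost every $t$ lies in a cell.

\begin{definition}[regular game]
A game is \emph{regular} if its rewards lie in a cell and, from every vertex, the optimal play is unique and has a positive margin.
\end{definition}

Call a play \emph{$N$-plausible} if $w_p(\gamma)\ge-M\lambda^N$ for each of its factors $\gamma$ of length $N$ that starts with a concession of $p$.
Stable plays are $N$-plausible, and $N$-plausible plays have margin $-2M\lambda^N$.
The $N$-plausible plays are the paths of a finite graph, so a lasso that maximises $c$ among them can be computed from rational data.
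The \emph{window algorithm} computes such a lasso for $N=1,2,\dots$ and returns the first one that is stable.
Whatever it returns is optimal.

\begin{theorem}\label{thm:regular}
The regular games form an open set, on which the optimal plays are lassos and are locally constant.
The window algorithm terminates on every regular game with rational $\lambda$ and $t$.
\end{theorem}

\begin{proof}
Let $t$ be regular, and let $\pi$ be its optimal play from $v$, with margin $\delta>0$.
It is a lasso by Lemma~\ref{lem:lasso}.
Let $t^k\to t$ and $N_k\to\infty$.
Let $\rho^k$ be a play from $v$ that, in the game $t^k$, is $N_k$-plausible and pays the leader at least as much as $\pi$.
We claim that $\rho^k=\pi$ for all large $k$.

If not, then along a subsequence $\rho^k=\pi[0,n_k)\tau^k$, where $\tau^k$ does not start with $\pi_{n_k}$.
Fix $N$ with $2M\lambda^N\le\delta$.
As $\pi$ is a lasso, the pair $\big(\pi[\max(0,n-N),n),\,S^n\pi\big)$ takes finitely many values.
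So we may assume that all $n_k$ give the same pair as one fixed $n$, and that $\tau^k\to\tau$.
Then $\rho=\pi[0,n)\tau$ differs from $\pi$, and $c(\tau)\ge c(S^n\pi)$ gives $c(\rho)\ge c(\pi)$.
The constraints of $\rho$ before position $n-N$ hold by the margin of $\pi$.
The rest of $\rho$ is a limit of suffixes of the $\rho^k$.
It is stable, because the concessions are constant and the $w_p$ are continuous near $t$.
This contradicts the uniqueness of $\pi$ and proves the claim.

For rewards near $t$, the play $\pi$ keeps a positive margin.
By the claim, for such rewards and all large window lengths, it is the only best plausible play, and hence the only optimal play.
Both assertions follow.
\end{proof}

\section{Typical rewards}

In this section, we collect the properties of almost all rewards that we need.
We start with the geometric meaning of \eqref{eq:crit}.

\begin{lemma}\label{lem:flat}
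Let $\lambda<\lambda^*$.
There are $\kappa>0$ and $\alpha\in(1,\beta)$ such that the following hold for plays from a common vertex.
\begin{enumerate}
\item If $\rho$ and $\rho'$ first differ at position $n$, then $\|x(\rho)-x(\rho')\|\ge\kappa\lambda^n$.
\item If the occupation vectors of a set $Z$ of plays lie in an affine space of dimension at most $j$, then the plays in $Z$ have $O(\alpha^{jn})$ distinct prefixes of length $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\ne a'$ leave the same vertex.
A play that starts with $a$ has $x_a\ge1$.
A play that starts with $a'$ first uses $a$ after at least $g(a')$ steps, and then at intervals of at least $g(a)$ steps.
So it has $x_a\le\lambda^{g(a')}/(1-\lambda^{g(a)})\le1-\kappa$, for some $\kappa>0$ given by \eqref{eq:crit}.
This proves (1).

For (2), let $j$ be the exact dimension of the affine hull.
By (1), we may assume $j\ge1$.
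Let $B$ be the open unit ball of the parallel linear space, and let $s_n=\kappa\lambda^n/2$.
For a prefix $\gamma$ of length $n$, let $X_\gamma$ be the convex hull of the occupation vectors of the plays in $Z$ that extend $\gamma$.
Its diameter is at most $\lambda^n/(1-\lambda)$.
The separation above is by a single coordinate, so the sets $X_{\gamma a}$ for distinct $a$ have distance at least $2s_n$.
The sets $X_{\gamma a}+s_nB$ are therefore disjoint subsets of $X_\gamma+s_nB$.

Choose $\eta>0$ with $\eta/(1-\lambda)+(1+\eta)\lambda\kappa/2\le\kappa/2$.
Dilating $X_{\gamma a}+s_{n+1}B$ by the factor $1+\eta$ about a point of $X_{\gamma a}$ then gives a subset of $X_{\gamma a}+s_nB$.
For $j$-dimensional volumes we get
\[
\sum_a\operatorname{vol}(X_{\gamma a}+s_{n+1}B)\le(1+\eta)^{-j}\operatorname{vol}(X_\gamma+s_nB).
\]
The total volume at level $n$ is thus $O((1+\eta)^{-jn})$, and each prefix contributes at least $s_n^j\operatorname{vol}(B)$.
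Take $\alpha=\beta/(1+\eta)$, which exceeds $1$ by the choice of $\eta$.
\end{proof}

Let $u_p\in\{0,1\}^E$ be the indicator vector of the concessions of $p$.
For small $|\eps|$, replacing $t_p$ by $t_p+\eps u_p$ keeps the Bellman equations true with the same $r_p$.
So it keeps the concessions and replaces $w_p$ by $w_p+\eps u_p$.
Call $\pi$ \emph{$\eps$-stable} if
\[
w_p(S^i\pi)+\eps\,u_p(S^i\pi)\ge0\quad\text{whenever $\pi_i$ is a concession of $p$.}
\]
For small $|\eps|$ this is stability in the perturbed game, and the condition weakens as $\eps$ grows.

The exceptional sets below are Borel sets or projections of Borel sets, and so are Lebesgue measurable.
By Fubini's theorem, it suffices to show that their sections in the directions $u_p$, or in the directions of $c$, are null.

Call a play \emph{thin} if, for some $N$, it has fewer than $\beta^N$ distinct factors of length $N$.

\begin{lemma}\label{lem:thin}
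For almost all rewards, no thin play $\pi$ that starts with a concession of $p$ has $w_p(\pi)=0$.
This holds for every $\lambda$, and also in the Nash case.
\end{lemma}

\begin{proof}
Each thin play lies in one of the countably many sets $L^\omega$ with $L\subseteq E^N$ and $|L|<\beta^N$.
Along the direction $u_p$, the surplus of $\pi$ vanishes only at $\eps=-w_p(\pi)/u_p(\pi)$.
Since $u_p(\pi)\ge1$, the first $kN$ edges of $\pi$ determine this number up to $O(\lambda^{kN})$.
The values of $\eps$ that arise from $L^\omega$ are thus covered by $|L|^k$ intervals of length $O(\lambda^{kN})$, for every $k$.
They form a null set.
\end{proof}

Let $Z_\gamma$ be the set of stable plays that begin with the finite path $\gamma$, which may be the empty path at a vertex.
Let $\mathcal Z$ consist of the non-empty sets $Z_\gamma$, and of the non-empty sets of all plays that start at a given vertex and stay in its strongly connected component.
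This is a countable family of compact sets that does not depend on $c$.
For an edge $e$, let $f_e(\eps)$ be the maximum of $c$ over the $\eps$-stable plays that start with $e$.
Here and below, a maximum over no plays is a fixed number below all payoffs.

\begin{lemma}\label{lem:typical}
Let $\lambda<\lambda^*$. Almost all rewards have the following properties.
\begin{itemize}
\item[(T1)] Every $f_e$ is differentiable at $0$.
\item[(T2)] Every stable play is a limit of plays, each of which is $\eps$-stable for some $\eps<0$.
\item[(T3)] Every $Z\in\mathcal Z$ contains a unique maximiser $\pi_Z$ of $c$, and there is a $K$ such that
$\|x(\rho)-x(\pi_Z)\|^2\le K\,(c(\pi_Z)-c(\rho))$ for all $\rho\in Z$.
\item[(T4)] For every $Z\in\mathcal Z$, every set $J$ of followers and every $\mu\in\R^J$, the occupation vectors of the maximisers of $c+\sum_{p\in J}\mu_pw_p$ in $Z$ lie in an affine space of dimension at most $|J|$.
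\end{itemize}
\end{lemma}

\begin{proof}
Adding $\eps_0u_p$ to every follower's reward $t_p$ shifts the parameter $\eps$ by $\eps_0$.
Each $f_e$ is monotone, so (F1) gives (T1).
For each $\gamma$, the $\eps$ for which $\gamma$ extends to an $\eps$-stable play form an upward closed set.
Excluding the countably many infima of these sets gives (T2).

Now fix the followers' rewards and $Z$, and consider the convex Lipschitz function $\phi(c)=\max_{\rho\in Z}c(\rho)$.
By (F1), for almost all $c$ there are $\xi\in\R^E$ and $K_0>0$ such that $\phi(c+s\mathbf 1_e)\le\phi(c)+s\xi_e+K_0s^2$ for all $e\in E$ and all $s\in\R$.
For $\rho\in Z$ this gives
\[
s\,(x_e(\rho)-\xi_e)-K_0s^2\le\phi(c)-c(\rho).
\]
Maximising over $s$ yields $(x_e(\rho)-\xi_e)^2\le4K_0(\phi(c)-c(\rho))$.
So every maximiser has occupation vector $\xi$, and (T3) follows with Lemma~\ref{lem:flat}(1).

The subdifferential of $\phi$ at a point contains the occupation vectors of all maximisers at that point.
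If (T4) fails, then $c$ lies in $\Sigma+\operatorname{span}\{w_p:p\in J\}$, where $\Sigma$ is the set on which the subdifferential has dimension at least $|J|+1$.
By (F2), this sum has Hausdorff dimension at most $|E|-1$, so it is null.
\end{proof}

We call rewards \emph{typical} if they lie in a cell and satisfy the conclusions of Lemmas~\ref{lem:thin} and~\ref{lem:typical}.

\section{Games with a single follower}

In this section, we prove the main result.
We fix $\lambda<\lambda^*$ and typical rewards for a leader and one follower, and we write $w$ and $u$ for the follower's vectors.

For each concession $e$ that starts some stable play, let the \emph{pivot} $\pi^e$ be the unique maximiser of $c$ in $Z_e$.
Call $e$ \emph{tight} if $w(\pi^e)=0$.
Our goal is to show that no concession is tight.
By Lemma~\ref{lem:thin}, a tight pivot has many factors.
We will show that optimality leaves it with few.

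A stable play $\rho$ is \emph{efficient} if no stable play $\rho'$ with the same first edge has $w(\rho')\ge w(\rho)$ and $c(\rho')>c(\rho)$.
Pivots and optimal plays are efficient.
So are the suffixes of efficient plays, because replacing a suffix by a stable play with at least the same surplus preserves stability.
For tight $e$, put $\mu_e=f_e'(0)/u(\pi^e)$.
This is the price that the leader pays for a unit of surplus.

\begin{lemma}\label{lem:pivot}
Let $\rho$ range over the efficient plays that start with a concession $e$.
\begin{enumerate}
\item $w(\rho)\ge w(\pi^e)$.
\item If $e$ is tight, then $c(\rho)+\mu_ew(\rho)\ge f_e(0)-o(w(\rho))$ as $w(\rho)\to0$.
\item There is a constant $K_1$ with $\|x(\rho)-x(\pi^e)\|^2\le K_1\,w(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $w(\rho)\le w(\pi^e)$, then efficiency gives $c(\rho)\ge c(\pi^e)$, so $\rho=\pi^e$.
This proves (1), and (2) when $w(\rho)=0$.

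For (2), note that $f_e$ is continuous at $0$.
So for small $\eps<0$ the value $f_e(\eps)$ is attained by a play $\rho^\eps\in Z_e$, and $x(\rho^\eps)\to x(\pi^e)$ as $\eps\to0$, by (T3).
The constraint at position $0$ gives $w(\rho^\eps)\ge|\eps|\,(u(\pi^e)-o(1))$.
Fix $\eta>0$ and put $\eps=-(1+\eta)w(\rho)/u(\pi^e)$.
If $w(\rho)>0$ is small, then $w(\rho^\eps)\ge w(\rho)$, and efficiency gives
\[
c(\rho)\ge f_e(\eps)=f_e(0)-(1+\eta)\mu_ew(\rho)+o(w(\rho)).
\]
As $\eta$ is arbitrary, (2) follows.

Claim (3) is trivial when $w(\rho)$ is bounded away from $0$.
If $w(\rho)$ is small, then $e$ is tight by (1), and (3) follows from (2) and (T3).
\end{proof}

Suppose now, for a contradiction, that $\pi$ is the pivot of a tight concession.
It is not thin.
So (F3), with the $\alpha$ of Lemma~\ref{lem:flat}, provides an ergodic process $z$ of entropy $h>\log\alpha>0$ whose factors are almost surely factors of $\pi$.
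Write $S^iz=z_iz_{i+1}\cdots$ for $i\in\mathbb Z$, and $z^+=S^0z$.
Almost surely, each $S^iz$ is a limit of suffixes of $\pi$.
It is therefore stable, and it satisfies the inequality of Lemma~\ref{lem:pivot}(3) if it starts with a concession.

A concession made $i$ steps ago allows the present surplus to drop by $\beta^iw(S^{-i}z)$.
We first show that the whole past leaves some room.

\begin{lemma}\label{lem:room}
Almost surely, there is a $\delta>0$ such that $w(S^{-i}z)\ge2\delta\lambda^i$ for all $i\ge1$ for which $z_{-i}$ is a concession.
\end{lemma}

\begin{proof}
Let $z_{-i}=e$ be a concession.
If $w(S^{-i}z)=0$, then $S^{-i}z=\pi^e$ by Lemmas~\ref{lem:pivot}(3) and~\ref{lem:flat}(1).
This has probability $0$, by (F4) and $h>0$.
So it suffices to show that, almost surely, only finitely many such $i$ have $w(S^{-i}z)<\kappa^2\lambda^i/K_1$.

For such an $i$ we have $\|x(S^{-i}z)-x(\pi^e)\|<\kappa\lambda^{i/2}$.
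Hence the first $\lfloor i/2\rfloor$ edges of $z[-i,0)$ form a prefix of a pivot.
Put $\eta=h/4$.
Consider the event that $z[-i,0)$ begins in this way and that both $z[-i,0)$ and $z[-\lceil i/2\rceil,0)$ are $\eta$-normal.
There are at most $|E|$ choices for the first half of $z[-i,0)$, and at most $\exp(\lceil i/2\rceil(h+\eta))$ for the second.
The probability of the event is therefore at most
\[
|E|\,\exp\big(\lceil i/2\rceil(h+\eta)-i(h-\eta)\big)=O\big(\exp(-ih/8)\big).
\]
The Borel--Cantelli lemma and (F4) complete the proof.
\end{proof}

Where there is room, the leader trades her payoff against the follower's at one of the fixed prices $\mu_e$.

\begin{lemma}\label{lem:price}
Almost surely, there are a tight concession $e$ and a prefix $\gamma$ of $z^+$ such that $z^+$ maximises $c+\mu_ew$ in $Z_\gamma$.
\end{lemma}

\begin{proof}
Fix $z$ and $\delta$ as in Lemma~\ref{lem:room}.
Choose $m_k\ge k$ with $\pi[m_k-k,m_k+k)=z[-k,k)$.
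Let $j_k$ be the last position $j<m_k$ at which $\pi_j$ is a concession and $w(S^j\pi)\le\delta\lambda^{m_k-j}$.
It exists, because $j=0$ qualifies.
For each fixed $i$ we have $S^{m_k-i}\pi\to S^{-i}z$, so Lemma~\ref{lem:room} implies $n_k:=m_k-j_k\to\infty$.

Pass to a subsequence on which $\pi_{j_k}$ is one edge $e$.
Put $\rho^k=S^{j_k}\pi$ and $\tau^k=S^{m_k}\pi$, so that $\tau^k\to z^+$.
The plays $\rho^k$ are efficient and $0\le w(\rho^k)\le\delta\lambda^{n_k}$.
By Lemma~\ref{lem:pivot}, $e$ is tight, $x(\rho^k)\to x(\pi^e)$, and
\begin{equation}\label{eq:lower}
(c+\mu_ew)(\rho^k)\ge f_e(0)-o(\lambda^{n_k}).
\end{equation}

Let $\tau$ start at the same vertex as $z^+$, be $\eps_0$-stable for some $\eps_0<0$, and satisfy $w(\tau)>w(z^+)-\delta$.
Put
\[
\sigma^k=\pi[j_k,m_k)\,\tau,\qquad
\Delta_k=w(\tau)-w(\tau^k),\qquad
\eps_k=-\frac{w(\sigma^k)}{u(\sigma^k)}.
\]
Then $w(\sigma^k)=w(\rho^k)+\lambda^{n_k}\Delta_k$ and $u(\sigma^k)\to u(\pi^e)\ge1$, so $\eps_k=O(\lambda^{n_k})$.
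Take $k$ so large that $\Delta_k>-\delta$ and $\eps_k\ge\eps_0$.

We check that $\sigma^k$ is $\eps_k$-stable.
The constraint at position $0$ holds by the choice of $\eps_k$.
The constraints at positions $i\ge n_k$ hold by the choice of $\tau$.
At a concession in a position $0<i<n_k$, the choice of $j_k$ gives
\[
w(S^i\sigma^k)>\lambda^{n_k-i}(\delta+\Delta_k)\ge\max\{0,\ \beta^iw(\sigma^k)\}.
\]
This suffices if $\eps_k\ge0$.
If $\eps_k<0$, we also use $u(S^i\sigma^k)\le\beta^iu(\sigma^k)$ and get
\[
w(S^i\sigma^k)+\eps_ku(S^i\sigma^k)\ge\beta^i\big(w(\sigma^k)+\eps_ku(\sigma^k)\big)=0.
\]

It follows from (T1) that $c(\sigma^k)\le f_e(\eps_k)=f_e(0)-\mu_ew(\sigma^k)+o(\lambda^{n_k})$.
Subtracting \eqref{eq:lower} and dividing by $\lambda^{n_k}$ gives $(c+\mu_ew)(\tau)-(c+\mu_ew)(\tau^k)\le o(1)$.
Hence
\[
(c+\mu_ew)(\tau)\le(c+\mu_ew)(z^+).
\]
The edge $e$ does not depend on $\tau$.
By (T2), the inequality extends to all stable $\tau$ from this vertex with $w(\tau)>w(z^+)-\delta$.
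These include all of $Z_\gamma$ if $\gamma$ is a long enough prefix of $z^+$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider an arena with a leader and one follower, and let $\lambda<\lambda^*$.
Then the regular games form an open set of full measure.
On this set, the outcome of the leader equilibrium from each vertex is unique and locally constant, and it is realised with finite memory.
For rational $\lambda$ and rational rewards in this set, the window algorithm computes it.
\end{theorem}

\begin{proof}
Let the rewards be typical.
Suppose that some concession is tight, and let $z$ be as above.
There are countably many pairs $(e,\gamma)$ in Lemma~\ref{lem:price}.
So for one of them, $z^+$ lies with positive probability in the set of maximisers of $c+\mu_ew$ in $Z_\gamma$.
By (T4) and Lemma~\ref{lem:flat}(2), the plays in this set have $O(\alpha^n)$ prefixes of length $n$.
By (F4), $\alpha^n\exp(-n(h-\eta))$ must then stay bounded away from $0$, for every $\eta>0$.
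This contradicts $h>\log\alpha$.

So all of the finitely many pivots have positive surplus.
By Lemma~\ref{lem:pivot}(1), applied to suffixes, every efficient play has a positive margin.
The optimal play from each vertex is efficient, and it is unique by (T3).
Hence the game is regular, and Theorem~\ref{thm:regular} gives the rest.
\end{proof}

Applying Theorem~\ref{thm:sharp} to a single vertex with two loops, we obtain the threshold over all arenas.

\begin{corollary}
Let $\lambda\in(0,1)$.
Almost all games on every two-player arena have a finite-memory leader equilibrium if, and only if, $\lambda<\frac12$.
\end{corollary}

It is shown in \cite{GSW} that the arena and $\lambda$ do not bound the memory needed for all rewards.
They do bound it for most rewards.

\begin{corollary}\label{cor:fraction}
Under the assumptions of Theorem~\ref{thm:main}, for every $\eta>0$ there is a $b$ with the following property.
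For all large $W$, all but a fraction $\eta$ of the games with integer rewards in $[-W,W]$ have a leader equilibrium with memory $b$.
\end{corollary}

\begin{proof}
Let $O_b$ be the set of regular games whose optimal lassos have length at most $b$.
These sets are open and invariant under positive scaling, and they increase to a set of full measure.
Choose $b$ such that $O_b$ fills more than a fraction $1-\eta$ of the cube $[-1,1]^{P\times E}$.
Being open, it contains more than a fraction $1-\eta$ of the points of the grid of width $1/W$ in this cube, for all large $W$.
\end{proof}

\section{Games with many followers}

We first treat followers who make only finitely many decisions, as in the three-player example of \cite{GSW}.
Such games include the multi-objective discounted problems on graphs of \cite{CFW} with a common discount factor.

\begin{theorem}\label{thm:many}
Let $\lambda<\lambda^*$, and suppose that no cycle passes through a vertex at which a follower has more than one edge.
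Then the conclusions of Theorem~\ref{thm:main} hold for any number of followers.
\end{theorem}

\begin{proof}
Let the rewards be typical.
Write the unique optimal play from a given vertex as $\gamma\tau$, where $\tau$ stays in a strongly connected component $C$.
No edge inside $C$ is a concession.
Let $Q$ be the set of followers who make a concession in $\gamma$.
For a play $\tau'$ in $C$ from the end of $\gamma$, the play $\gamma\tau'$ is stable if, and only if, for all $p\in Q$,
\[
w_p(\tau')\ge d_p:=\max\big\{-\beta^{|\gamma|-i}\,w_p(\gamma[i,|\gamma|)) : \gamma_i\text{ is a concession of }p\big\}.
\]
Let $J=\{p\in Q:w_p(\tau)=d_p\}$.
If $J=\emptyset$, then $\gamma\tau$ has a positive margin.
By Theorem~\ref{thm:regular}, it suffices to show that $J\neq\emptyset$ only on a null set, for each of the countably many $\gamma$.

For $y\in\R^Q$, let $F(y)$ be the maximum of $c(\tau')$ over the above plays $\tau'$ with $w_p(\tau')\ge y_p$ for all $p\in Q$.
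Then $F$ is non-increasing and $F(d)=c(\tau)$.
Suppose that $F$ is differentiable at $d$, and put $\mu=-\nabla F(d)$.
We have $\mu_p=0$ for $p\notin J$, because raising $d_p$ slightly does not change $F$.

Replace $S^m\tau$ by any play in $C$ from the same vertex.
This changes $c(\tau)$ by some $\lambda^m\Delta_l$ and each $w_p(\tau)$ by some $\lambda^m\Delta_p$, where the $\Delta$'s are uniformly bounded.
Then $F(d+\lambda^m(\Delta_p)_{p\in Q})\ge F(d)+\lambda^m\Delta_l$.
So $\Delta_l+\sum_{p\in J}\mu_p\Delta_p\le o(1)$ as $m\to\infty$, uniformly in the replacement.

Let $H$ consist of the edges that are optimal in the one-player game on $C$ with rewards $c+\sum_{p\in J}\mu_pw_p$.
Every other edge loses a fixed positive amount, so $\tau$ stays in $H$ from some position $m$ on.
The plays in $H$ are the maximisers of these rewards.
By (T4), those from a common vertex have occupation vectors in an affine space of dimension at most $|J|$.
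Consider the vectors $(w_p(\tau'))_{p\in J}$ of the plays $\tau'$ that extend $\tau[0,m)$ inside $H$.
By Lemma~\ref{lem:flat}(2), they are covered by $O(\alpha^{|J|n})$ cubes of side $O(\lambda^n)$, for every $n$.
If $J\ne\emptyset$, they therefore form a null set in $\R^J$, and this set contains $(d_p)_{p\in J}$.

There are only countably many choices of a non-empty $J$, a finite path in $C$, and a subgraph $H$ that satisfies this dimension bound.
With (F1), we conclude that $J\neq\emptyset$ forces $d$ into a null subset of $\R^Q$ that depends on the rewards only through $c$ and the restrictions of the $w_p$ to $C$.
Now perturb the rewards independently in the directions $u_p$, $p\in Q$.
This leaves the null set unchanged, while each $d_p$ is a strictly decreasing, piecewise linear function of its own parameter.
Fubini's theorem completes the proof.
\end{proof}

We close with two results that put no restriction on who decides on cycles.
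The second uses the familiar idea of merging histories with close continuation payoffs (cf.\ \cite{KS}).
It shows that the gap between finite and infinite memory found in \cite{GSW} occurs only on a null set, for every $\lambda$.

\begin{theorem}\label{thm:all}
Consider leader strategy profiles or Nash equilibria, with $k\ge1$ constrained players.
For almost all rewards the following hold.
\begin{enumerate}
\item If $\lambda<\frac12$ and every vertex has at most two outgoing edges, then the leader's optimal payoff is attained with finite memory.
\item For arbitrary $\lambda$ and arenas, memory $b$ attains it up to an error $O(b^{-1/k})$ as $b\to\infty$, with a constant that depends on the game.
\end{enumerate}
\end{theorem}

\begin{proof}
In (1), every play is thin.
By Lemma~\ref{lem:thin} and compactness, $|w_p|$ is bounded away from $0$ on the plays that start with a concession of $p$.
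So every stable play has a positive margin, and Lemma~\ref{lem:lasso} applies.

For (2), let $\val(\eps)$ be the optimal payoff after adding $\eps u_p$ to $t_p$ for all constrained $p$.
It is non-decreasing near $0$.
By (F1), almost all rewards have $\val(-\eps)\ge\val(0)-O(\eps)$ as $\eps\downarrow0$.
Let $\pi$ attain $\val(-\eps)$.
In the original game it has margin $\eps$, and $c(\pi)\ge\val(-\eps)$.

By the pigeonhole principle, there are positions $\log_\beta(1/\eps)\le i<j=O(\eps^{-k})$ at the same vertex such that $|w_p(S^i\pi)-w_p(S^j\pi)|\le(1-\lambda)\eps$ for all constrained $p$.
Let $\rho=\pi[0,i)\,\pi[i,j)^\omega$ and $D_p=w_p(S^j\rho)-w_p(S^j\pi)$.
For $n\le j$ we have $w_p(S^n\rho)-w_p(S^n\pi)=\lambda^{j-n}D_p$.
Taking $n=i$ and using $S^i\rho=S^j\rho$ gives
\[
(1-\lambda^{j-i})D_p=w_p(S^i\pi)-w_p(S^j\pi),
\]
so $|D_p|\le\eps$.
Hence $\rho$ is a stable lasso of length $O(\eps^{-k})$, and $c(\rho)\ge c(\pi)-O(\lambda^j)\ge\val(0)-O(\eps)$.
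\end{proof}

\section{Conclusions}

For two players, the need for infinite memory has two different sources.
From the critical discount factor on, two cycles can act like a lottery, and the leader may use them to pay a follower exactly what he demands.
Below it, exact payment is often still possible, but it is optimal only for a null set of rewards.
For almost all rewards, the leader equilibrium is then realised with finite memory and can be computed without choosing a memory bound first.

Our proof gives no explicit bound on this memory or on the running time of the window algorithm.
It says nothing about individual non-regular games, so it does not decide the target discounted-sum problem.
We also do not know whether Theorem~\ref{thm:main} holds for optimal Nash equilibria, or for several followers with recurring choices.
In the first case, the stable plays depend on the leader's rewards, and the proofs of (T3) and (T4) fail.
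In the second, the best continuation after one follower's concession depends on what is owed to the others, so that finitely many pivots no longer suffice.

\end{document}
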